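\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\xd}{x^\dagger}
\newcommand{\yd}{y^\delta}
\newcommand{\yl}{\hat y}
\newcommand{\eps}{\varepsilon}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\skp}[1]{\langle #1 \rangle}
\DeclareMathOperator*{\argmin}{argmin}

\title{Aggregation of Tikhonov solutions for nonlinear ill-posed problems:
saturation and a method that removes it}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For linear ill-posed problems, linear combinations of Tikhonov solutions overcome the
saturation of Tikhonov regularization. We show that this fails for nonlinear problems.
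There are an analytic operator, an infinitely smooth solution, and data with noise level
$\delta$ such that every affine combination of Tikhonov solutions and of
polylogarithmically many Landweber iterates has an error of at least
$\delta^{2/3+o(1)}$. We then give a method without saturation, in which an aggregate with
bounded coefficients is used to correct the data. It takes $O(\ln(1/\delta))$ steps, each
with one global Tikhonov minimization and one linear solve, and it is stopped by the
discrepancy principle together with a consistency check. We assume that the operator is
weakly closed, that the minimum-norm solution is unique and interior to the domain, and
that the derivative is Lipschitz near this solution and differentiable at it. Under a
second-order condition on the null space of the derivative, which is void if the
derivative is injective, the method attains the rate $O(\delta^{2\mu/(2\mu+1)})$ for every
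H\"older source condition with $\mu\ge1/2$. No smallness of the source element and no cone
or range condition is needed. Under the tangential cone condition the rate holds for all
$\mu>0$.
\end{abstract}

\section{Introduction}
This article is concerned with nonlinear ill-posed equations $F(x)=y$, where
$F:D\subset X\to Y$ acts between real Hilbert spaces and only data $\yd$ with
$\|\yd-y\|\le\delta$ are available. Given a prior guess $x_0$, Tikhonov regularization
approximates the solution $\xd$ closest to $x_0$ by
\be\label{tik}
x_\alpha\in\argmin_{x\in D}\ \|F(x)-\yd\|^2+\alpha\|x-x_0\|^2 .
\ee
Smoothness is measured by the source conditions
\be\label{source}
\xd-x_0\in R\big((A^*A)^\mu\big),\qquad A:=F'(\xd),\quad \mu>0,
\ee
for which the optimal order of the error is $\delta^{2\mu/(2\mu+1)}$. Tikhonov
regularization saturates: it reaches this order only up to $\mu=1$, that is, up to
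$\delta^{2/3}$ \cite{EHN,Neu}.

The aggregation method \cite{CPX} combines the solutions $x_{\alpha_i}$ that are computed
during a parameter search. For linear $F$, Kindermann and Zellinger \cite{KZ} identified
its least-squares version as a rational Krylov method. They also derived the rational CG
method, whose search space contains Landweber iterates as well. Kindermann \cite{K26} then
proved that both methods, stopped by the discrepancy principle and with sufficiently large
$\alpha_i$, are of optimal order for all $\mu$. The nonlinear case is posed as a problem in
\cite{KZ}, where it is left open what form the method should take. In \cite{K26} it is named
as the main motivation for the linear theory. We give a negative and a positive answer.

The negative answer, in Section~\ref{sec:sat}, concerns the obvious generalization, which
combines the minimizers \eqref{tik} and nonlinear Landweber iterates. We construct an
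arbitrarily small analytic perturbation of a linear problem whose Tikhonov solutions can be
calculated exactly. Although \eqref{source} holds for all $\mu$, for suitable data the affine
hull of \emph{all} Tikhonov solutions and of polylogarithmically many Landweber iterates has
distance at least $\delta^{2/3+o(1)}$ from $\xd$ (Theorem~\ref{th:sat}). Hence no choice of
parameters or coefficients helps. In a variant that satisfies the tangential cone condition
and both usual range invariance conditions, the exponent is $3/4$. Both exponents are sharp.

The positive answer is the method of Section~\ref{sec:method}. It aggregates
\emph{linearized} Tikhonov solutions and uses the result to correct the data of the next
\emph{nonlinear} Tikhonov problem. The minimizer of that problem is the next linearization
point. Our main result, Theorem~\ref{main}, requires the usual hypotheses of nonlinear
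Tikhonov regularization and a second derivative at $\xd$; see (A1) and (A2) below. It gives
the optimal order for all $\mu\ge1/2$ under a second-order condition on $N(A)$, and for all
$\mu>0$ under the tangential cone condition. The second-order condition holds in particular
whenever $A$ is injective. The method does not use $\mu$.

The rates are asymptotic for a fixed $\xd$ and uniform in the noise. As usual for
\eqref{tik}, we assume that global minimizers are available. The aggregation coefficients
are restricted to a box, and the discrepancy principle is supplemented by a computable
check. We claim nothing for the method without these two safeguards.

We close with related work. Rates for \eqref{tik} with $1/2\le\mu\le1$ go back to Engl,
Kunisch, and Neubauer \cite{EKN,Neu}. They require $\xd-x_0=A^*w$ with the smallness
condition $L\|w\|<1$, where $L$ is the Lipschitz constant of $F'$. Ito and Jin \cite{IJ}
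replace smallness by a condition of second-order type. Our reduction of such a condition to
$N(A)$ is Hestenes' argument for Legendre forms \cite{Hes51}. Rates beyond $\delta^{2/3}$
are known for iterated Tikhonov regularization under additional hypotheses \cite{Sch}, and
for variants of the iteratively regularized Gauss--Newton method \cite{Bak} with filters of
higher qualification \cite{KNS}. The closest result is that of Jin and Tautenhahn \cite{JT}.
They obtain the optimal order for $\mu\ge1/2$, up to a limit set by the filter, from the
discrepancy principle and a Lipschitz condition. They need neither a second derivative nor
global minimization, but $L\|w\|$ has to be sufficiently small. Correcting the data by a
multiplier is the idea of the augmented Lagrangian method \cite{Hes69} and of Bregman
iteration \cite{BB,SH}. The comparison weights in our proof are those of extrapolated
Tikhonov regularization \cite{HPR}.

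What is new, to our knowledge, is the saturation theorem, the update of the multiplier by
aggregation, and the resulting rates of every order without a smallness, cone, or range
condition.

\section{The nonlinear setting and Tikhonov solutions}\label{sec:set}
We make two standing assumptions.
\begin{itemize}
\item[(A1)] $F$ is continuous and weakly sequentially closed. The equation $F(x)=y$ has
exactly one solution $\xd$ of minimal distance to $x_0$. It is an interior point of $D$,
and $\xd\ne x_0$.
\item[(A2)] On a closed ball around $\xd$, $F$ is Fr\'echet differentiable and $F'$ is
Lipschitz continuous with constant $L$. Moreover, $F'$ is Fr\'echet differentiable at $\xd$.
\end{itemize}
Rates with $\mu\ge1/2$ are proved under the following condition.
\begin{itemize}
\item[(A3)] $\xd-x_0=A^*w$ with $w\in N(A^*)^\perp$, and
\be\label{ssc}
\skp{F''(\xd)(g,g),w}<\|g\|^2\qquad\text{for all } g\in N(A)\setminus\{0\}.
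\ee
\end{itemize}
The first part of (A3) is \eqref{source} with $\mu=1/2$. Condition \eqref{ssc} holds in each
of the following three cases: $A$ is injective; $L\|w\|<1$; or the tangential cone condition
\cite{HNS}
\be\label{tcc}
\|F(x)-F(\tilde x)-F'(\tilde x)(x-\tilde x)\|\le\eta\|F(x)-F(\tilde x)\|,\qquad \eta<1,
\ee
holds near $\xd$. In the last case $F(\xd+tg)=y$ for $g\in N(A)$ and small $t$, so the
left-hand side of \eqref{ssc} vanishes.

We use the notation
\[
S:=AA^*,\qquad \xi:=\yd-y,\qquad r_\alpha(\lambda):=\frac{\alpha}{\lambda+\alpha},
\qquad \mathcal N(x):=F(x)-y-A(x-\xd).
\]
Near $\xd$ we have $\|\mathcal N(x)\|\le\frac L2\|x-\xd\|^2$. By $E_t$ we denote the spectral
projector of $S$ for $[0,t]$. Constants $C$ may depend on $F$, $\xd$, $x_0$, and on fixed
parameters, but not on $\delta$, $\yd$, $\alpha$, or an iteration index.

Under (A1), Tikhonov minimizers exist for all data, and the following holds
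\cite[Theorem~10.3]{EHN}:
\be\label{conv}
\parbox{0.8\textwidth}{if $\alpha_n\to0$ and $\|y_n-y\|^2/\alpha_n\to0$, then any Tikhonov
minimizers for the parameters $\alpha_n$ and the data $y_n$ converge to $\xd$.}
\ee

\subsection{Estimates without a smallness condition}
In this subsection we assume (A1)--(A3). Define the self-adjoint operator $K$ by
$\skp{Kg,\tilde g}=\skp{F''(\xd)(g,\tilde g),w}$. For $e=x-\xd\to0$ we have
\be\label{taylor}
(F'(x)-A)^*w=Ke+o(\|e\|),\qquad 2\skp{\mathcal N(x),w}=\skp{Ke,e}+o(\|e\|^2).
\ee
The size of $w$ turns out to be irrelevant because weak closedness makes $K$ compact.

\begin{lemma}\label{lem:K}
The operator $K$ is compact, and there are $c_0,C_0>0$ with
\be\label{coercive}
\skp{(I-K)g,g}+C_0\|Ag\|^2\ge c_0\|g\|^2\qquad\text{for all } g\in X.
\ee
\end{lemma}
\begin{proof}
On the ball in (A2), $F$ is bounded and weakly closed, hence weakly sequentially continuous.
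Let $g_n\rightharpoonup0$ with $\|g_n\|\le1$. For every small $t>0$ we then have
$\skp{\mathcal N(\xd+tg_n),w}\to0$. Using \eqref{taylor} and letting $t\to0$ gives
$\skp{Kg_n,g_n}\to0$. By polarization, $\skp{Kg_n,\tilde g_n}\to0$ for any two weakly null
sequences. The choice $\tilde g_n=Kg_n$ shows that $K$ is compact.

If \eqref{coercive} fails, there are unit vectors $g_n$ with
$1-\skp{Kg_n,g_n}+n\|Ag_n\|^2\le1/n$. A weak accumulation point $g$ satisfies $Ag=0$ and
$\skp{Kg,g}\ge1\ge\|g\|^2$. Thus $g\neq0$, which contradicts \eqref{ssc}.
\end{proof}

\begin{lemma}\label{lem:tik}
Let $u$ be a Tikhonov minimizer for the parameter $\alpha$ and the data $y+\alpha w+\zeta$,
and let $g\in X$. If $\alpha$, $\|\zeta\|^2/\alpha$, and $\|g\|$ are sufficiently small, then
\[
\|F(u)-y-\zeta\|+\sqrt\alpha\,\|u-\xd\|
\le C\Big(\|F(\xd+g)-y-\zeta\|+\sqrt\alpha\,(\|g\|+\|\zeta\|)\Big).
\]
In particular, $\|u-\xd\|\le C\|\zeta\|/\sqrt\alpha$.
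\end{lemma}
\begin{proof}
Since $\xd-x_0=A^*w$, the Tikhonov functional equals, up to a constant,
\[
\|F(x)-y-\zeta\|^2+\alpha\,\mathcal Q(x),\qquad
\mathcal Q(x):=\|x-\xd\|^2-2\skp{\mathcal N(x),w}.
\]
By \eqref{conv}, $u$ is as close to $\xd$ as we wish. We combine \eqref{taylor},
\eqref{coercive}, and $\|A(u-\xd)\|\le\|F(u)-y\|+\frac L2\|u-\xd\|^2$ to get
\[
\mathcal Q(u)\ge\tfrac{c_0}2\|u-\xd\|^2-4C_0\|F(u)-y-\zeta\|^2-4C_0\|\zeta\|^2 .
\]
Moreover $\mathcal Q(\xd+g)\le(1+L\|w\|)\|g\|^2$. Comparing the values of the functional at
$u$ and at $\xd+g$ proves the estimate once $4C_0\alpha\le\frac12$. The last claim is the
case $g=0$.
\end{proof}

The ordinary Tikhonov solution \eqref{tik} corresponds to $\zeta=\xi-\alpha w$. We fix
$g\in X$ and apply the lemma with $-\alpha g$ in place of $g$. For $\delta\le\alpha$ and
small $\alpha$ this gives
\be\label{plain}
\|\yd-F(x_\alpha)-\alpha w\|+\sqrt\alpha\,\|x_\alpha-\xd\|
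\le C\big(\delta+\alpha\|Ag-w\|\big)+C_g\,\alpha^{3/2},
\ee
where $C$ is independent of $g$. This yields two rates for combinations of the $x_\alpha$.
The second one uses the range condition of \cite{HNS},
\be\label{left}
F'(x)=R_xA,\qquad \|R_x-I\|\le C\|x-\xd\|\qquad\text{near }\xd .
\ee

\begin{proposition}\label{prop:upper}
Assume (A1)--(A3). If \eqref{source} holds with $\mu=1$ and $\alpha=\delta^{2/3}$, then
$\|x_\alpha-\xd\|=O(\delta^{2/3})$. If \eqref{source} holds with $\mu=3/2$, if \eqref{left}
holds, and if $\alpha=\delta^{1/2}$, then $\|2x_\alpha-x_{2\alpha}-\xd\|=O(\delta^{3/4})$.
\end{proposition}
\begin{proof}
In both cases $w=Ag$ for some $g$, and $\delta\le\alpha^{3/2}$. By \eqref{plain}, both
$e=x_\alpha-\xd$ and $\yd-F(x_\alpha)$ are $O(\alpha)$. This proves the first claim. In the
second case the optimality condition reads
\[
\alpha(x_\alpha-x_0)=A^*(\xi+\xi'-Ae),\qquad
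\xi':=(R_{x_\alpha}^*-I)(\yd-F(x_\alpha))-\mathcal N(x_\alpha),
\]
and $\xi'=O(\alpha^2)=O(\delta)$. Hence $e=-r_\alpha(A^*A)(\xd-x_0)+O(\delta/\sqrt\alpha)$,
and likewise for $2\alpha$. It remains to note that
$2r_\alpha-r_{2\alpha}=r_\alpha r_{2\alpha}$ and
$\lambda^{3/2}r_\alpha(\lambda)r_{2\alpha}(\lambda)\le2\alpha^{3/2}$.
\end{proof}

\section{A saturation result}\label{sec:sat}
Let $x^{(0)}=x_0$, and let
$x^{(l+1)}=x^{(l)}-\varkappa_lF'(x^{(l)})^*(F(x^{(l)})-\yd)$ be Landweber iterates with
arbitrary step sizes $\varkappa_l$, as far as they are defined. We consider the affine space
\[
\mathcal H_n:=x_0+\overline{\rm span}\,
\big(\{x_\alpha-x_0:\alpha>0\}\cup\{x^{(l)}-x_0:l\le n\}\big).
\]
For linear $F$, $x_0=0$, and nonzero step sizes, it contains every search space of the
aggregation method and those of the first $2n$ steps of the rational CG method, for any
choice of the $\alpha_i$.

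\begin{theorem}\label{th:sat}
Let $\beta\in\{0,1\}$. There are an injective, compact, analytic operator $F$ and elements
$\xd,x_0$ with the following properties.
\begin{enumerate}
\item[(a)] (A1)--(A3) hold, $A$ is injective, $L\|w\|$ is as small as we please, and
\eqref{source} holds for all $\mu>0$. We have $F'(x)=A\tilde R_x$ with
$\|\tilde R_x-I\|\le C\|x-\xd\|$. For $\beta=1$, also \eqref{left} and \eqref{tcc} hold.
\item[(b)] For every small $\delta$ there are data with $\|\yd-y\|=\delta$ such that,
whenever $n=n(\delta)$ is bounded by a power of $\ln(1/\delta)$,
\[
{\rm dist}(\xd,\mathcal H_n)\ge\delta^{\frac{2+\beta}{3+\beta}+o(1)}\qquad(\delta\to0).
\]
\end{enumerate}
\end{theorem}
By Proposition~\ref{prop:upper}, neither of the exponents $2/3$ and $3/4$ can be lowered.

\begin{proof}
\emph{The operator.} For $|\theta|\le3$ and $|\sigma|\le\frac1{40}$ put
\[
t=1-(1-\theta)\sqrt{1+4\sigma\theta},\qquad
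\phi=\theta\sqrt{1-2\sigma+4\sigma\theta}.
\]
With $\Delta:=1-2\sigma+6\sigma\theta\ge\frac12$ we have
\be\label{deriv}
\partial_\theta t=\frac{\Delta}{\sqrt{1+4\sigma\theta}},\qquad
\partial_\theta\phi=\frac{\Delta}{\sqrt{1-2\sigma+4\sigma\theta}}.
\ee
Moreover $t<-2$ at $\theta=-3$ and $t>2$ at $\theta=3$. Eliminating $\theta$ thus gives an
analytic function $\phi(t,\sigma)$ on $[-2,2]\times[-\frac1{40},\frac1{40}]$ that is strictly
increasing in $t$. Since $\phi(t,0)=t$ and $\phi(0,\sigma)=0$, we can write
$\phi=t+t\sigma\chi(t,\sigma)$ with an analytic $\chi$.

Let $X=Y=\R\times\ell^2\times\ell^2$, $\Sigma={\rm diag}(1/i)_{i\ge1}$, and
$\lambda_i=i^{-2}$. Let $\hat z_i=1/(1+\log_2i)$ if $i$ is a power of two, and $\hat z_i=1/i$
otherwise. Then $\|\hat z\|\le2$. With $0<\epsilon\le\frac1{80}$ and
$z=\epsilon\Sigma^\beta\hat z$ we define
\[
F(t,a,b)=\big(\phi(t,\skp{b,z}),\,\Sigma a,\,\Sigma b\big),\qquad
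D=\{|t|\le2,\ \|b\|\le1\},
\]
and we take $\xd=0$, $y=0$, and $x_0=(1,a^0,0)$ with $a^0_i=\exp(-\ln^2i)$.

The operator $F$ is injective and maps weakly convergent sequences to convergent ones. We
have $A={\rm diag}(1,\Sigma,\Sigma)$ and $L=O(\epsilon)$. As $a^0$ decays faster than any
power, \eqref{source} holds for all $\mu$, and $w$ does not depend on $\epsilon$. The operator
$\tilde R_x$ replaces the first entry of $(t',a',b')$ by
$\phi_tt'+\phi_\sigma\skp{b',z}$. For $\beta=1$, the operator $R_x$ replaces it by
$\phi_tt'+\epsilon\phi_\sigma\skp{b',\hat z}$. In that case $\|R_x-I\|=O(\epsilon)$ uniformly
on $D$, which implies \eqref{tcc} for small $\epsilon$. This proves (a).

\emph{The Tikhonov solutions.} Let $j$ be the least power of two with
$j\ge\delta^{-1/(3+\beta)}$. Let $\yd=(0,v,0)$, where $v_j=-\delta$ and $v_i=0$ for $i\ne j$.
For fixed $b$, hence fixed $\sigma=\skp{b,z}$, we obtain from \eqref{deriv}
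\[
\partial_\theta\big[\phi^2+\alpha(1-t)^2\big]=2\Delta\,\big(\theta-\alpha(1-\theta)\big).
\]
The minimum over $t$ is therefore attained at $\theta_\alpha=\alpha/(1+\alpha)$. Its value is
$\theta_\alpha+2\sigma\theta_\alpha^2$, which is affine in $b$. What remains of the Tikhonov
functional is quadratic in $(a,b)$, and its minimizer has the form
\be\label{rep}
a_i=r(\lambda_i)\,a_i^0+(1-r(\lambda_i))\,i\,v_i,\qquad b_i=g(\lambda_i)\,z_i,
\ee
with $r=r_\alpha$ and $g(\lambda)=-\theta_\alpha^2/(\lambda+\alpha)$. It is feasible because
$\|b\|\le\|z\|/4$. The key observation is that
\be\label{poly}
P(\lambda):=\lambda r(\lambda)-(1-\lambda)^2g(\lambda)
\ee
has no pole at $\lambda=-\alpha$. It is thus a polynomial of degree at most one.

The Landweber iterate $x^{(l)}$ also has the form \eqref{rep}. By induction, $r$ and $g$ are
then polynomials of degree at most $l$ and $l-1$, with $r=1$ and $g=0$ for $l=0$. Hence every
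finite affine combination $x=(t,a,b)$ of the $x_\alpha$ and of $x^{(0)},\dots,x^{(n)}$ has the
form \eqref{rep}, and \eqref{poly} is a polynomial of degree at most $d:=n+1$. It suffices to
bound $\|x\|$ from below for such $x$.

\emph{The lower bound.} Let $\Lambda=(8d^2)^{-2}$. Every point of $[0,\Lambda]$ lies within
$\Lambda/(4d^2)$ of some $\lambda_i$ with $8d^2\le i\le16d^3$. Markov's inequality
$\max|P'|\le(2d^2/\Lambda)\max|P|$ on $[0,\Lambda]$ therefore gives
\[
\max_{[0,\Lambda]}|P|\le2\max_{8d^2\le i\le16d^3}|P(\lambda_i)|.
\]
For small $\delta$ we have $j>16d^3$. Then $\lambda_j\in[0,\Lambda]$, and $v_i=0$ for the
indices on the right. By \eqref{rep} and the bound on $n$,
\[
|P(\lambda_j)|\le2\|x\|\max_{i\le16d^3}\Big(\frac1{a_i^0}+\frac1{z_i}\Big)
\le\|x\|\,\delta^{-o(1)}.
\]
If $r(\lambda_j)\ge\frac12$, it follows that
\[
\tfrac12j^{-2}\le|P(\lambda_j)|+\|x\|/z_j\le\|x\|\,j^\beta\,\delta^{-o(1)}.
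\]
If $r(\lambda_j)<\frac12$, then
$a_j=a_j^0-(1-r(\lambda_j))(a_j^0+j\delta)\le\frac12(a_j^0-j\delta)$, so that
$\|x\|\ge j\delta/4$ for small $\delta$. Both $j^{-2-\beta}$ and $j\delta$ are of order
$\delta^{(2+\beta)/(3+\beta)}$, which proves (b).
\end{proof}

\section{The aggregated multiplier method}\label{sec:method}
For a point $u$ with $B=F'(u)$ and for data $\tilde y$, let $v$ minimize the linearized
Tikhonov functional $\|F(u)+B(v-u)-\tilde y\|^2+\alpha\|v-x_0\|^2$. Its residual
$s=\tilde y-F(u)-B(v-u)$ satisfies $\alpha(v-x_0)=B^*s$ and is given by
\be\label{defs}
s(\alpha,u,\tilde y):=\alpha(BB^*+\alpha I)^{-1}\big(\tilde y-F(u)+B(u-x_0)\big).
\ee
If $u$ is an interior Tikhonov minimizer for $\alpha$ and $\tilde y$, then $v=u$ and
$s(\alpha,u,\tilde y)=\tilde y-F(u)$.

This explains Theorem~\ref{th:sat}. Each $x_\alpha$ solves a linear Tikhonov problem, but the
linearization point is $x_\alpha$ itself, whose error is of order $\alpha$ even for very
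smooth solutions. Lemma~\ref{lem:tik} shows how to get better points: with the data
$\yd+\alpha p$, the error is at most $C(\delta/\sqrt\alpha+\sqrt\alpha\,\|p-w\|)$.
Approximations of $w$ are in turn supplied by the vectors $s/\alpha$, and it is these that we
aggregate.

\subsection{The linearization error}
In this subsection we assume (A1)--(A3).

\begin{lemma}\label{lem:lin}
Consider sequences of $\alpha\to0$, $u\in X$, and $\zeta\in Y$ with
\[
\|u-\xd\|=o(\sqrt\alpha),\qquad \|r_\alpha(S)^{1/2}\zeta\|=o(\alpha).
\]
Then
$s(\alpha,u,y+\alpha w+\zeta)=\alpha w+r_\alpha(S)\zeta+o(\sqrt\alpha\,\|u-\xd\|)$.
\end{lemma}
\begin{proof}
With $v$, $s$, and $B$ as above, put $e=u-\xd$, $d=v-\xd$, and $f=s-\alpha w$. The optimality
condition and the definition of $s$ become
\begin{align*}
d-\alpha^{-1}A^*f&=g_1, & g_1&:=(B-A)^*(w+f/\alpha),\\
f+Ad&=\zeta+g_2, & g_2&:=\big(y-F(u)+Be\big)-(B-A)d .
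\end{align*}
Solving for the left-hand sides gives
\be\label{solve}
f=r_\alpha(S)(\zeta+g_2-Ag_1),\qquad
d=r_\alpha(A^*A)g_1+\alpha^{-1}A^*r_\alpha(S)(\zeta+g_2).
\ee
Let $\rho=\|d\|/\sqrt\alpha+\|f\|/\alpha$. Since $\|r_\alpha(S)^{1/2}A\|\le\sqrt\alpha$,
\[
\frac\rho2\le\frac{\|r_\alpha(S)^{1/2}\zeta\|}\alpha+\frac{\|g_1\|}{\sqrt\alpha}
+\frac{\|g_2\|}\alpha
\le o(1)+\frac{L\|e\|}{\sqrt\alpha}\Big(\|w\|+\rho+\frac{\|e\|}{2\sqrt\alpha}\Big).
\]
Thus $\rho\to0$. It follows that $g_2=o(\sqrt\alpha\,\|e\|)$ and, by \eqref{taylor},
$g_1=Ke+o(\|e\|)$.

The operators $\alpha^{-1/2}r_\alpha(S)A$ are bounded by one and tend to zero strongly,
because $\sqrt{\alpha\lambda}/(\lambda+\alpha)\to0$ for every $\lambda\ge0$. As $K$ is compact,
$\|r_\alpha(S)AK\|=o(\sqrt\alpha)$. The claim now follows from the formula for $f$ in
\eqref{solve}.
\end{proof}

Let $\yl:=\xi+Sw=\xi+A(\xd-x_0)$ denote the data of the problem linearized at $\xd$. The next
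result says that the Tikhonov residuals $r_\alpha(S)\yl$ of this inaccessible problem can be
computed with an error that is small relative to that of $p$.

\begin{proposition}\label{prop:step}
For every $\gamma>0$ there is an $\eps_*>0$ with the following property. Let
$\alpha\le\eps_*$, let $u$ be a Tikhonov minimizer for $\alpha$ and the data $\yd+\alpha p$,
and put $\eps=\|p-w\|+\delta/\alpha$. If $\eps\le\eps_*$, then
\begin{align}
\|s(\alpha,u,\yd)-r_\alpha(S)\yl\|&\le\gamma\alpha\eps,\label{step1}\\
\|\yd-F(u)-r_\alpha(S)(\yl-Sp)\|&\le\gamma\alpha\eps.\label{step2}
\end{align}
Estimate \eqref{step1} also holds if $p=0$ and $\delta/\alpha\le\eps_*$.
\end{proposition}
\begin{proof}
It suffices to show that the left-hand sides are $o(\alpha\eps)$ along sequences. We use
$r_\alpha(S)S=\alpha(I-r_\alpha(S))$, and that $r_\alpha(S)^{1/2}w\to0$ because
$w\perp N(S)$.

Let $\alpha,\eps\to0$. Lemma~\ref{lem:tik} with $\zeta=\xi+\alpha(p-w)$ gives
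$\|u-\xd\|\le C\sqrt\alpha\,\eps$. Lemma~\ref{lem:lin} with $\zeta=\xi-\alpha w$ then yields
\eqref{step1}. With $\zeta=\xi+\alpha(p-w)$ it yields \eqref{step2}, since
$s(\alpha,u,\yd+\alpha p)=\yd+\alpha p-F(u)$.

Now let $p=0$ and $\alpha,\delta/\alpha\to0$. As $w\in\overline{R(A)}$, estimate
\eqref{plain} shows that $s(\alpha,u,\yd)=\yd-F(u)=\alpha w+o(\alpha)$. Also
$r_\alpha(S)\yl=\alpha w+o(\alpha)$, and $\eps\ge\|w\|>0$.
\end{proof}

\subsection{The algorithm and its stopping rule}
Fix $q\in(0,1)$ and $\tau>1$. For $\delta<1/e$ let
\[
\alpha_k=\alpha_0q^k,\qquad \alpha_0=\frac1{\ln(1/\delta)} .
\]
We define the constants
\[
Q=\prod_{i\ge1}(1-q^i),\qquad \omega_l=Q^{-2}q^{l(l-3)/2},\qquad
M=\sum_{l\ge1}\omega_l>1,
\]
and, for $k\ge1$, the set of admissible coefficients
\[
\mathcal C_k=\Big\{(c_0,\dots,c_{k-1}):\ \sum_jc_j=1,\quad
|c_j|\le q^{k-j}\omega_{k-j}\Big\}.
\]
These bounds decay faster than geometrically in $k-j$, so that old and inaccurate
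linearizations are forgotten. For $c\in\mathcal C_k$ let $r_c=\sum_jc_jr_{\alpha_j}$. Then
$|r_c|\le\sum_j|c_j|\le M$ on $[0,\infty)$.

The set $\mathcal C_k$ contains the extrapolation weights
$c_j^*=\prod_{i<k,\,i\ne j}\alpha_i/(\alpha_i-\alpha_j)$. Indeed, partial fractions give
\be\label{romberg}
r_{c^*}=\prod_{j<k}r_{\alpha_j},
\ee
and evaluation at $0$ shows $\sum_jc_j^*=1$. With $l=k-j$, the factors of $c^*_j$ with $i<j$
contribute at most $Q^{-1}$ to $|c_j^*|$, and those with $i>j$ at most
$Q^{-1}q^{l(l-1)/2}$.

The iteration is stopped by the discrepancy principle
\be\label{disc}
\|F(u_k)-\yd\|\le\tau\delta .
\ee
Since errors from earlier linearizations need not be visible in the residual, we also check
that the multipliers have settled:
\be\label{check}
\alpha_k\sum_{j<k}\omega_{k-j}\|p_j-p_k\|\le17M^2\delta .
\ee
The complete method is Algorithm~\ref{alg}. Ties in the minimizations may be broken in any
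way.

\begin{algorithm}
\caption{Aggregated multiplier method.}\label{alg}
\begin{algorithmic}[1]
\FOR{$k=0,1,2,\dots$}
  \STATE $p_k:=0$
  \IF{$k\ge1$ and $\alpha_k>\delta$}
    \STATE choose $c\in\argmin_{c\in\mathcal C_k}\|\sum_{j<k}c_js_j\|$
       \hfill\COMMENT{aggregation}
    \STATE $\tilde p_k:=\sum_{j<k}c_js_j/\alpha_j$
    \STATE \textbf{if} $\|\tilde p_k\|\le\alpha_0^{-1/4}$ \textbf{then} $p_k:=\tilde p_k$
  \ENDIF
  \STATE choose $u_k\in\argmin_{x\in D}\|F(x)-\yd-\alpha_kp_k\|^2+\alpha_k\|x-x_0\|^2$
  \IF{$k\ge1$, \eqref{disc} holds, and either \eqref{check} holds or $\alpha_k\le\delta$}
    \STATE $k_*:=k$, \textbf{return} $u_{k_*}$
  \ENDIF
  \STATE \textbf{if} $\alpha_k>\delta$ \textbf{then} $s_k:=s(\alpha_k,u_k,\yd)$
     \hfill\COMMENT{one linear solve, see \eqref{defs}}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}
Line~4 is a small quadratic program with the Gramian matrix $\skp{s_i,s_j}$. For linear $F$ on
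$D=X$ we have $s_j=\yd-Ax_{\alpha_j}$ and $x_0+A^*\tilde p_k=\sum_jc_jx_{\alpha_j}$. This is
the aggregate of \cite{KZ}, with coefficients restricted to $\mathcal C_k$. If
$p_k=\tilde p_k$, then $u_k$ results from it by one iterated Tikhonov step.
\end{remark}

\subsection{Regularization and convergence rates}
\begin{theorem}\label{main}
Assume (A1) and (A2), and let $q\in(0,1)$ and $\tau>1$. For small $\delta$,
Algorithm~\ref{alg} is well defined and stops after $k_*=O(\ln(1/\delta))$ steps. The
following statements hold as $\delta\to0$, uniformly over all data with
$\|\yd-y\|\le\delta$.
\begin{enumerate}
\item[(i)] $u_{k_*}\to\xd$.
\item[(ii)] If (A3) holds, then for every integer $m\ge1$ there are $C_m,\delta_m>0$ with
\be\label{oracle}
\|u_{k_*}-\xd\|\le C_m\inf_{t>0}\Big(\sqrt t\,\|r_t(S)^mw\|+\frac\delta{\sqrt t}\Big)
\qquad\text{for }\delta\le\delta_m .
\ee
In particular, if \eqref{source} holds for some $\mu\ge\frac12$, then
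\be\label{rate}
\|u_{k_*}-\xd\|=O\big(\delta^{\frac{2\mu}{2\mu+1}}\big).
\ee
\item[(iii)] If \eqref{tcc} holds and \eqref{source} holds for some $\mu>0$, then
\eqref{rate} holds.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of termination and of (i)]
For all $k$ with $\alpha_k\ge q\delta$ we have $\alpha_k\le\alpha_0\to0$ and
\[
\|\yd+\alpha_kp_k-y\|^2/\alpha_k\le2\delta/q+2\alpha_0^{1/2}\to0 .
\]
By \eqref{conv}, these $u_k$ tend to $\xd$ uniformly in $k$. In particular the $s_k$ are well
defined, and (i) follows if $\alpha_{k_*}\ge q\delta$.

Consider an index $k$ with $\alpha_k\le\delta$ at which the algorithm does not stop. Then
$k\geq1$, $p_k=0$, and $\varrho:=\|F(u_k)-\yd\|>\tau\delta$. Comparing the Tikhonov
functional at $u_k$ and at $\xd$ gives
\be\label{late}
(1-\tau^{-2})\varrho^2\le\alpha_k\big(\|\xd-x_0\|^2-\|u_k-x_0\|^2\big).
\ee
Hence $\alpha_k\ge(\tau^2-1)\delta^2/\|\xd-x_0\|^2$, which bounds $k_*$.

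If $\alpha_{k_*}<q\delta$, then \eqref{late} applies to $k=k_*-1$. It shows that
$\|u_k-x_0\|\le\|\xd-x_0\|$ and $F(u_k)\to y$. By (A1), $u_k$ tends weakly to $\xd$, and by
the norm bound it does so strongly. Now \eqref{late} gives $\delta^2/\alpha_{k_*}\to0$, and
\eqref{conv} proves (i).
\end{proof}

In the remaining parts we use the optimality condition at the stopping index,
\be\label{stat}
u_{k_*}-x_0=F'(u_{k_*})^*\pi,\qquad
\pi:=p_{k_*}+\frac{\yd-F(u_{k_*})}{\alpha_{k_*}},\qquad
\|\pi-p_{k_*}\|\le\frac{\tau\delta}{\alpha_{k_*}} .
\ee

\begin{proof}[Proof of (ii)]
Fix $m$ and let $\psi(t)=\|r_t(S)^mw\|$. This function is continuous and nondecreasing, it
tends to $0$ as $t\to0$, and $\psi(t)/t^m$ is positive and nonincreasing. Also
$\|E_tw\|\le2^m\psi(t)$. Define $t_\delta$ by $t_\delta\psi(t_\delta)=\delta$. Then
$t_\delta=O(\delta^{1/(m+1)})$, and by monotonicity the infimum in \eqref{oracle} is at least
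$\delta/\sqrt{t_\delta}$.

Let $\vartheta\in(0,1)$ be a constant to be fixed in Step~3. Let $\bar k$ be the first index
with $\bar\alpha:=\alpha_{\bar k}\le\vartheta t_\delta$. Since $\alpha_0=1/\ln(1/\delta)$, we
have $\bar k\to\infty$ and
\be\label{bark}
\bar\alpha>q\vartheta t_\delta,\qquad \frac\delta{\bar\alpha}\to0,\qquad
\bar\alpha\,\psi(\bar\alpha)\le\vartheta\delta,\qquad
q^{(m+1)\bar k}=\Big(\frac{\bar\alpha}{\alpha_0}\Big)^{m+1}=o(\psi(\bar\alpha)).
\ee
For the analysis we continue the iteration up to $\bar k$ even if it stops earlier. For
$0\le k\le\bar k$ put
\[
\eps_k=\|p_k-w\|+\frac\delta{\alpha_k},\qquad f_k=s_k-r_{\alpha_k}(S)\yl,\qquad
\Pi_k=\sum_{j<k}\omega_{k-j}\eps_j .
\]
By the definition of $\yl$,
\be\label{mult}
s_j/\alpha_j=w-r_{\alpha_j}(S)w+(S+\alpha_jI)^{-1}\xi+f_j/\alpha_j .
\ee

\emph{Step 1: the multipliers stay close to $w$.} Let $\eps_*$ belong to $\gamma=1/(2M)$ in
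Proposition~\ref{prop:step}, and put
\[
\kappa_\delta=M\Big(\|r_{\alpha_0}(S)w\|+\frac{2\delta}{\bar\alpha}
+\frac{\|f_0\|}{\alpha_0}\Big).
\]
By the last assertion of that proposition, $\kappa_\delta\to0$. Take $\delta$ so small that
$\alpha_0\le\eps_*$, $2\kappa_\delta\le\min(\eps_*,1)$, and $\|w\|+1\le\alpha_0^{-1/4}$.

We claim that $p_k=\tilde p_k$ and $\eps_k\le2\kappa_\delta$ for $1\le k\le\bar k$. Suppose
that this holds for $1\le j<k$. Then $M\|f_j\|/\alpha_j\le\kappa_\delta$ for these $j$ by
\eqref{step1}. As $\sum_jc_j=1$ and $\sum_j|c_j|\le M$, identity \eqref{mult} gives
$\|\tilde p_k-w\|+\delta/\alpha_k\le2\kappa_\delta$. Thus $\tilde p_k$ is accepted in line~6,
and the claim follows by induction.

Applying Proposition~\ref{prop:step} once more, we find $\gamma=\gamma(\delta)\to0$ such that
$\|f_k\|\le\gamma\alpha_k\eps_k$ for $0\le k\le\bar k$, and such that \eqref{step2} holds for
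$1\le k\le\bar k$. By the definition of $\mathcal C_k$, every $c\in\mathcal C_k$ then satisfies
\be\label{pert}
\Big\|\sum_jc_jf_j\Big\|\le\gamma\alpha_k\Pi_k,\qquad
\Big\|\sum_jc_jf_j/\alpha_j\Big\|\le\gamma\Pi_k .
\ee

\emph{Step 2: the multipliers converge as in the linear case.} From now on $c$ is the
minimizer in line~4 of step $k$. By \eqref{mult} and \eqref{pert},
\be\label{e1}
\|p_k-w+r_c(S)w\|\le M\delta/\alpha_k+\gamma\Pi_k,\qquad 1\le k\le\bar k .
\ee
Let $k>m$. In \eqref{romberg} we use $\lambda r_{\alpha_{k-1}}(\lambda)\le\alpha_k/q$ for the
last factor, $r_{\alpha_j}\le q^{j-k}r_{\alpha_k}$ for the $m$ preceding ones, and
$r_{\alpha_j}\le1$ for the others. This gives $\|r_{c^*}(S)Sw\|\le C\alpha_k\psi(\alpha_k)$.
Also $\|r_{c^*}(S)\xi\|\le\delta$. Since $\|\sum_jc_js_j\|\le\|\sum_jc_j^*s_j\|$, we infer
from \eqref{pert} that
\be\label{e2}
\|r_c(S)\yl\|\le\delta+C\alpha_k\psi(\alpha_k)+2\gamma\alpha_k\Pi_k .
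\ee
Splitting the spectrum at $\alpha_k$ yields
\[
\|r_c(S)w\|\le M\|E_{\alpha_k}w\|+\frac{\|r_c(S)Sw\|}{\alpha_k}
\le 2^mM\psi(\alpha_k)+\frac{\|r_c(S)\yl\|+M\delta}{\alpha_k}.
\]
Together with \eqref{e1}, \eqref{e2}, and $2M+2\le4M$, this gives
\be\label{recursion}
\eps_k\le C_1\psi(\alpha_k)+4M\delta/\alpha_k+3\gamma\Pi_k,\qquad m<k\le\bar k .
\ee
Let $H_k=C_1\psi(\alpha_k)+(\|w\|+1)q^{(m+1)(k-m)}$. Then $H_j\le q^{-(m+1)(k-j)}H_k$ for
$j\le k$. The constant $C_2=2\sum_{l\ge1}\omega_lq^{-(m+1)l}$ is finite for every $m$. We
claim that, for small $\delta$ and all $k\le\bar k$,
\be\label{bound}
\eps_k\le2H_k+8M\delta/\alpha_k,\qquad \Pi_k\le C_2H_k+8M^2\delta/\alpha_k .
\ee
The first bound for all $j<k$ implies the second one for $k$. For $k\le m$ the first bound
follows from $\eps_k\le\|w\|+1$. For $k>m$ it follows from the second bound and
\eqref{recursion} as soon as $3\gamma\max(C_2,2M)\le1$. This proves \eqref{bound} by
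induction.

\emph{Step 3: the algorithm stops at the latest at $\bar k$.} Let $k=\bar k$. The constants in
Step~2 do not depend on $\vartheta$. By \eqref{bark},
$\alpha_kH_k\le(C_1+1)\vartheta\delta$ for small $\delta$. By \eqref{bound}, the left-hand
side of \eqref{check} is therefore at most
\[
\alpha_k(\Pi_k+M\eps_k)\le(16M^2+C\vartheta)\delta .
\]
Next, the definition of $f_j$ gives
\[
\yl-Sp_k=r_c(S)\yl-S\sum_jc_jf_j/\alpha_j .
\]
We insert this into \eqref{step2} and use $\|r_{\alpha_k}(S)S\|\le\alpha_k$, \eqref{pert}, and
\eqref{e2}:
\[
\|F(u_k)-\yd\|\le\delta+C\alpha_k\psi(\alpha_k)+\gamma\alpha_k(3\Pi_k+\eps_k)
\le(1+C\vartheta+o(1))\,\delta .
\]
Fix $\vartheta$ with $C\vartheta<\min(1,\tau-1)$ in both estimates. Then \eqref{disc} and
\eqref{check} hold at $\bar k$ for small $\delta$, so that $1\le k_*\le\bar k$.

\emph{Step 4: an early stop does no harm.} Let $k=k_*$, $e=u_k-\xd$, and $\rho=\|\pi-w\|$. By
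Step~1 and \eqref{stat}, $\rho\to0$. Hence \eqref{stat} and \eqref{taylor} give
\be\label{key}
A^*(\pi-w)=e-(F'(u_k)-A)^*\pi=(I-K)e+o(\|e\|).
\ee
We take the inner product with $e$ and apply \eqref{coercive}:
\[
(c_0-o(1))\|e\|^2\le\rho\|Ae\|+C_0\|Ae\|^2 .
\]
By \eqref{disc}, $\|Ae\|\le(\tau+1)\delta+\frac L2\|e\|^2$. As $\rho$ and $e$ tend to zero,
\be\label{primal}
\|e\|^2\le C(\delta\rho+\delta^2).
\ee
We estimate $\rho$ by splitting the spectrum at $\bar\alpha\le\alpha_k$. From \eqref{key},
\[
\|(I-E_{\bar\alpha})(\pi-w)\|\le\|A^*(\pi-w)\|/\sqrt{\bar\alpha}
\le C\|e\|/\sqrt{\bar\alpha}.
\]
Since $\alpha_k>\delta$, the check \eqref{check} holds. It implies
\[
\Pi_k\le M\|p_k-w\|+(17M^2+M)\delta/\alpha_k\le M\rho+C\delta/\bar\alpha .
\]
By \eqref{e1}, \eqref{stat}, and $\psi(\bar\alpha)\le\delta/\bar\alpha$, we thus have
\[
\|E_{\bar\alpha}(\pi-w)\|\le M\|E_{\bar\alpha}w\|+(M+\tau)\delta/\bar\alpha+\gamma\Pi_k
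\le C\delta/\bar\alpha+\gamma M\rho .
\]
Adding the two parts and using $\gamma\to0$, we get
$\rho\le C(\delta/\bar\alpha+\|e\|/\sqrt{\bar\alpha})$. With \eqref{primal} and \eqref{bark}
it follows that
\[
\|e\|\le C\delta/\sqrt{\bar\alpha}\le C_m\,\delta/\sqrt{t_\delta},
\]
which is \eqref{oracle}.

Finally, \eqref{source} with $\mu\ge\frac12$ means $w\in R(S^{\mu-1/2})$. For $m\ge\mu$ we
then have $\psi(t)=O(t^{\mu-1/2})$, and the choice $t=\delta^{2/(2\mu+1)}$ in \eqref{oracle}
gives \eqref{rate}.
\end{proof}

\begin{proof}[Proof of (iii)]
For $\mu\ge\frac12$, condition \eqref{tcc} implies (A3), so that (ii) applies. For
$\mu<\frac12$ we adapt the usual argument for Tikhonov regularization. Let
$\nu=4\mu/(2\mu+1)<1$. The interpolation inequality and Young's inequality give
\be\label{interp}
|\skp{\xd-x_0,g}|\le C\|Ag\|^{2\mu}\|g\|^{1-2\mu}\le\tfrac12\|g\|^2+C\|Ag\|^\nu,
\qquad g\in X .
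\ee
By \eqref{tcc}, both $\|A(u-\xd)\|$ and $\|F'(u)(u-\xd)\|$ are at most $2\|F(u)-y\|$ for $u$
near $\xd$.

We first show that $\delta^{2-\nu}\le C\alpha_{k_*}$. This is clear if
$\alpha_{k_*}\ge q\delta$. Otherwise \eqref{late} holds for $k=k_*-1$, and $u_k\to\xd$. With
$g=u_k-\xd$, the bracket in \eqref{late} equals $-2\skp{\xd-x_0,g}-\|g\|^2$, which is at most
$C\varrho^\nu$ by \eqref{interp}. Hence $\delta^{2-\nu}\le\varrho^{2-\nu}\le C\alpha_k$.

It follows that $\|\pi\|\le\alpha_0^{-1/4}+\tau\delta/\alpha_{k_*}\le C\delta^{\nu-1}$. For
$e=u_{k_*}-\xd$, we obtain from \eqref{stat}, \eqref{disc}, and \eqref{interp}
\[
\|e\|^2=\skp{\pi,F'(u_{k_*})e}-\skp{\xd-x_0,e}\le C\delta^\nu+\tfrac12\|e\|^2 ,
\]
which is \eqref{rate}.
\end{proof}

\subsubsection*{Further comments}
For the problems of Theorem~\ref{th:sat}, Algorithm~\ref{alg} has the error
$O(\delta^{1-\epsilon})$ for every $\epsilon>0$. All elements of $\mathcal H_n$, in contrast,
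have an error of at least $\delta^{2/3+o(1)}$ or $\delta^{3/4+o(1)}$ for the data constructed
there.

An example for which conditions of cone type are not available is the autoconvolution operator
$F(x)=x*x$ on $L^2(0,1)$; see \cite{BH}. It is quadratic, and it is weakly sequentially
continuous because each form $\skp{F(x),v}$ has a square-integrable kernel. Suppose that $0$
belongs to the support of $\xd$ and that $\skp{\xd,x_0}>0$ with $x_0\ne\xd$. By Titchmarsh's
convolution theorem, $A$ is injective and the only solutions are $\pm\xd$. Hence \eqref{rate}
holds whenever \eqref{source} holds with $\mu\ge\frac12$, however large the source element is.

The linear systems need not be solved exactly. The vectors $s_k$ enter the proof only through
\eqref{step1}, and $\alpha_k\eps_k\ge\delta$. Theorem~\ref{main} therefore remains true if
they are computed with errors $o(\delta)$, uniformly in $k$. We have not tried to optimize
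the constant in \eqref{check}, and we have not tested the method numerically.

\section{Conclusion}
The ability of aggregation to remove saturation is not stable under small analytic
perturbations of a linear operator, because nonlinear Tikhonov solutions are linearized at
points that are too inaccurate. It is recovered when the aggregate is fed back into the data.
Under (A1) and (A2), this takes one additional linear solve and one small quadratic program
per regularization parameter. It gives the optimal order for all $\mu\ge1/2$ if \eqref{ssc}
holds, in particular for every injective derivative, and for all $\mu>0$ under the tangential
cone condition.

\end{document}
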